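\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Oh}{\mathcal O}

\title{Implicit biases in multitask and continual learning\\ from an averaging perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of Dherin's theorem that two successive gradient steps follow, up to a third-order error, the gradient flow of a modified loss corrected by a Lie bracket. The proof linearizes the task gradients at one point, the mean position of the continuous trajectory. Divided by the learning rate, the displacement of the flow and that of the two steps both agree with the modified vector field at this point, up to a second-order error. No second-order expansion of the flow is needed. The argument also yields the single-task and multitask modified losses, and it requires only Lipschitz Hessians.
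\end{abstract}

\section{Introduction}

A neural network trained with a finite learning rate does not follow the path of steepest descent, and the deviation acts as an implicit regularizer. {\bf Backward Error Analysis} (BEA) \cite{hlw} describes this deviation by a modified differential equation. Such equations are known for Gradient Descent (GD) \cite{barrett}, Stochastic Gradient Descent (SGD) \cite{smith,rosca,wang}, momentum \cite{cattaneo}, and two-player games \cite{games}. Dherin \cite{dherin} computed them for multitask and continual learning. The main theorem of that paper says that two successive updates on different tasks produce a flatness regularizer for each task, together with the Lie bracket of the task gradients. This bracket has since been used to study transfer order \cite{sweeney} and forgetting \cite{kwapong}.

The derivations we know of follow two routes. The first expands both the discrete updates and the modified flow to second order at the initial point, and then matches coefficients \cite{dherin,smith,rosca,wang}. The second treats the updates as a splitting method: it replaces each step by its own modified flow, and then merges the flows with the Baker--Campbell--Hausdorff formula (see \cite{hlw}, and \cite{shaw} for SGD as a splitting method).

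{\bf Our contribution:} We prove the main theorem of \cite{dherin} (Theorem \ref{thm:continual} below) using only linear approximation at the mean position $m$ of the modified trajectory. This choice of base point does two things: 1) the linear term in the velocity averages to zero, so the acceleration of the flow is never computed, and 2) the linear terms in the two gradient steps are exactly the corrections in the theorem, so there is nothing to solve for or cancel. The complete argument consists of Lemma \ref{lem:mean} and the proof of Theorem \ref{thm:continual}, and it uses no cited result.

Centering an expansion is a classical idea, and Lemma \ref{lem:mean} is a variant of the midpoint rule \cite{hlw}. In optimization, averaged iterates serve as base points in models of the edge of stability \cite{cohen,regis}. In dynamics, weighted sums of iterates are used to construct modified vector fields \cite{gelfreich}. We have not seen the theorem proved by centering, and this proof is all that we claim as new.

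\section{Background on backward error analysis and averaging}
\label{section:background}

Fix a starting point $\theta_0\in\R^n$ and a closed ball $U$ centered at it. We assume that all losses have Lipschitz Hessians on $U$, which is automatic for $C^3$ losses. Estimates are for a learning rate $h\to0^+$, uniformly in $t\in[0,h]$. Our only tool is linear approximation: if a vector field $V$ has a Lipschitz Jacobian $\nabla V$ on $U$, then
\begin{equation}\label{eq:linear}
V(y)=V(m)+\nabla V(m)\,(y-m)+\Oh(\|y-m\|^2),\qquad y,m\in U.
\end{equation}

BEA compares the iterates of an optimizer with a solution $\tilde\theta$ of a {\bf modified equation}
\begin{equation}\label{eq:general}
\dot\theta=V(\theta)+hW(\theta)+\Oh(h^2),\qquad \theta(0)=\theta_0.
\end{equation}
Here $\nabla V$ and $W$ are Lipschitz on $U$. The last term may be any continuous function of $(t,\theta)$ bounded by a constant times $h^2$, including zero. The right-hand side is bounded on $U$, so for small $h$ every solution extends to $[0,h]$ and stays within $\Oh(h)$ of $\theta_0$. The distance from $\tilde\theta(h)$ to the final iterate is the {\bf discretization drift}. We define the {\bf mean position} of the solution by
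\[
m=\frac1h\int_0^h\tilde\theta(t)\,dt\ \in U.
\]

\begin{lemma}\label{lem:mean}
Every solution of \eqref{eq:general} satisfies
\begin{align}
\frac{\tilde\theta(h)-\theta_0}{h}&=V(m)+hW(m)+\Oh(h^2),\label{eq:velocity}\\
\theta_0-m&=-\frac h2\,V(m)+\Oh(h^2).\label{eq:position}
\end{align}
\end{lemma}

\begin{proof}
Since $\tilde\theta(t)-m=\Oh(h)$ and $W$ is Lipschitz, \eqref{eq:linear} gives
\[
\dot{\tilde\theta}(t)=V(m)+hW(m)+\nabla V(m)\,(\tilde\theta(t)-m)+\Oh(h^2).
\]
The third term has mean zero by the definition of $m$, so averaging over $[0,h]$ gives \eqref{eq:velocity}. The velocity is also $V(m)+\Oh(h)$, whence $\tilde\theta(t)=\theta_0+tV(m)+\Oh(h^2)$. Averaging this gives \eqref{eq:position}.
\end{proof}

As an illustration, consider a single step $\theta_1=\theta_0+hV(\theta_0)$ with $V=-\nabla L$, and take $W=-\frac12\nabla V\cdot V=-\frac14\nabla\|\nabla L\|^2$. (A centered dot denotes a matrix-vector product.) Inserting \eqref{eq:position} into \eqref{eq:linear} gives
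\[
\frac{\theta_1-\theta_0}{h}=V(\theta_0)=V(m)+hW(m)+\Oh(h^2).
\]
By \eqref{eq:velocity}, the step therefore follows the gradient flow of
\begin{equation}\label{eq:igr}
\widetilde L=L+\frac h4\|\nabla L\|^2
\end{equation}
with drift $\Oh(h^3)$. This is the {\bf Implicit Gradient Regularization} (IGR) of Barrett and Dherin \cite{barrett}.

\section{Modified loss in the multitask setting}

For completeness, we recover the multitask theorem of \cite{dherin}, deducing it from \eqref{eq:igr} as is done there. It is not used in the next section. Suppose two tasks have shared parameters $\theta$ and separate heads $\phi_1,\phi_2$. Write $\omega=(\phi_1,\phi_2,\theta)$ and $\omega_i=(\phi_i,\theta)$. The joint loss is
\[
L_{\alpha,\beta}(\omega)=\alpha L_1(\omega_1)+\beta L_2(\omega_2).
\]

\begin{theorem}[Dherin \cite{dherin}]
Let $\omega'=\omega-h\nabla L_{\alpha,\beta}(\omega)$, and let $\tilde\omega$ be the gradient flow, started at $\omega$, of
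\[
\widetilde L_{\alpha,\beta}=L_{\alpha,\beta}
+\frac{h\alpha^2}{4}\|\nabla_{\omega_1}L_1\|^2
+\frac{h\beta^2}{4}\|\nabla_{\omega_2}L_2\|^2
+\frac{h\alpha\beta}{2}\langle\nabla_\theta L_1,\nabla_\theta L_2\rangle.
\]
Then $\|\tilde\omega(h)-\omega'\|=\Oh(h^3)$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:igr} to $L_{\alpha,\beta}$ and expand the squared norm of
\[
\nabla L_{\alpha,\beta}=\bigl(\alpha\nabla_{\phi_1}L_1,\ \beta\nabla_{\phi_2}L_2,\ \alpha\nabla_\theta L_1+\beta\nabla_\theta L_2\bigr).\qedhere
\]
\end{proof}

\paragraph{Interpretation:} In multitask learning both gradients are evaluated at the same point, so they have the same offset from the mean position. In continual learning the two offsets differ, and this is what produces a Lie bracket.

\section{Modified loss and Lie bracket in the continual learning setting}

Now let the tasks arrive one after the other, with one update on each:
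\[
\theta_1=\theta_0-h\nabla L_1(\theta_0),\qquad
\theta_2=\theta_1-h\nabla L_2(\theta_1).
\]
The dependence on their order is expressed by the following operation.

\begin{definition}
The Lie bracket of differentiable vector fields $F$ and $G$ is $[F,G]=\nabla G\cdot F-\nabla F\cdot G$.
\end{definition}

The part that does not depend on the order is the modified loss
\[
\widetilde L_{1,2}=L_1+L_2+\frac h4\|\nabla L_1\|^2+\frac h4\|\nabla L_2\|^2.
\]

\begin{theorem}[Dherin \cite{dherin}]\label{thm:continual}
Let $\tilde\theta$ solve
\begin{equation}\label{eq:modified}
\dot\theta=-\nabla\widetilde L_{1,2}(\theta)+\frac h2[\nabla L_1,\nabla L_2](\theta)+\Oh(h^2),
\qquad\theta(0)=\theta_0.
\end{equation}
Then $\|\tilde\theta(h)-\theta_2\|=\Oh(h^3)$.
\end{theorem}

\begin{proof}
Put $F=-\nabla L_1$ and $G=-\nabla L_2$. Since $\nabla\|\nabla L_i\|^2=2\nabla^2L_i\cdot\nabla L_i$, equation \eqref{eq:modified} is \eqref{eq:general} with
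\[
V=F+G,\qquad W=\tfrac12\nabla F\cdot(-F-G)+\tfrac12\nabla G\cdot(F-G).
\]
From here on, fields written without an argument are evaluated at $m$. By \eqref{eq:position}, and then by adding the first step $hF(\theta_0)=hF+\Oh(h^2)$, we have
\begin{equation}\label{eq:offsets}
\theta_0-m=\tfrac h2(-F-G)+\Oh(h^2),\qquad
\theta_1-m=\tfrac h2(F-G)+\Oh(h^2).
\end{equation}
Inserting these offsets into \eqref{eq:linear}, for $F$ and $G$ respectively, gives
\begin{equation}\label{eq:steps}
\frac{\theta_2-\theta_0}{h}=F(\theta_0)+G(\theta_1)=V+hW+\Oh(h^2).
\end{equation}
Subtracting this from \eqref{eq:velocity} and multiplying by $h$ proves the theorem.
\end{proof}

\begin{remark}
The proof in \cite{dherin} is also short, but it rests on the second-order expansion
\[
\tilde\theta(h)=\theta_0+hV(\theta_0)+h^2\bigl(W+\tfrac12\nabla V\cdot V\bigr)(\theta_0)+\Oh(h^3),
\]
whose verification it leaves to the reader. It then matches this with an expansion of $\theta_2$, multiplies out $\nabla V\cdot V$, and combines like terms to reach the bracket. Above, the term $\nabla V\cdot V$ never appears, and each of the four Hessian-gradient products in \eqref{eq:modified} arises once, with its final coefficient. The modified equation is never differentiated in time, so its $\Oh(h^2)$ term needs no separate treatment.
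\end{remark}

\begin{remark}
The proof does not depend on knowing the correction in advance. Replace $W$ in \eqref{eq:general} by any Lipschitz field $Z$. The offsets \eqref{eq:offsets} still hold, and hence so does \eqref{eq:steps} with the original $W$. Together with \eqref{eq:velocity} and $m=\theta_0+\Oh(h)$, this gives
\[
\tilde\theta(h)-\theta_2=h^2(Z-W)(\theta_0)+\Oh(h^3).
\]
So the drift is $\Oh(h^3)$ exactly when $Z(\theta_0)=W(\theta_0)$.
\end{remark}

\begin{remark}
The same proof handles any fixed number $k$ of updates $\theta_i=\theta_{i-1}+hF_i(\theta_{i-1})$ with $F_i=-\nabla L_i$ (compare \cite{smith,rosca,shaw}). Set
\[
V=\sum_iF_i,\qquad D_i=\sum_{j<i}F_j-\sum_{j\ge i}F_j,\qquad W=\frac12\sum_i\nabla F_i\cdot D_i.
\]
Adding the first $i-1$ steps to \eqref{eq:position} gives $\theta_{i-1}-m=\frac h2D_i(m)+\Oh(h^2)$. By \eqref{eq:linear}, $\sum_iF_i(\theta_{i-1})=V(m)+hW(m)+\Oh(h^2)$, so \eqref{eq:velocity} yields $\tilde\theta(h)-\theta_k=\Oh(h^3)$. In terms of the losses,
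\[
W=-\frac14\sum_i\nabla\|\nabla L_i\|^2+\frac12\sum_{j<i}[\nabla L_j,\nabla L_i].
\]
The product $\nabla F_i\cdot F_j$ carries a plus sign exactly when step $j$ precedes step $i$. The diagonal terms thus give IGR, and each pair of distinct steps gives a Lie bracket.
\end{remark}

\section{Conclusion}

We proved the continual learning theorem of \cite{dherin}, and recovered its multitask theorem, by linearizing at the mean position of the modified trajectory. Seen from that point, the flatness regularizers and the Lie bracket have a common source: they are the first-order effects of evaluating each gradient where the optimizer does, instead of at the mean. The proof needs only Lipschitz Hessians, allows any $\Oh(h^2)$ remainder in the modified equation, and applies to any fixed number of tasks.

\begin{thebibliography}{99}

\bibitem{hlw} E. Hairer, C. Lubich, and G. Wanner. \emph{Geometric Numerical Integration}. Springer, second edition, 2006.

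\bibitem{barrett} D. G. T. Barrett and B. Dherin. Implicit gradient regularization. In \emph{ICLR}, 2021.

\bibitem{smith} S. L. Smith, B. Dherin, D. G. T. Barrett, and S. De. On the origin of implicit regularization in stochastic gradient descent. In \emph{ICLR}, 2021.

\bibitem{rosca} M. Rosca and M. Deisenroth. Implicit regularisation in stochastic gradient descent: from single-objective to two-player games. arXiv:2307.05789, 2023.

\bibitem{wang} C. Wang, A. Vialle, R. Vaysse, and T. Bonald. Implicit regularization of mini-batch training in graph neural networks. arXiv:2605.22480, 2026.

\bibitem{cattaneo} M. D. Cattaneo and B. Shigida. Modified loss of momentum gradient descent: fine-grained analysis. arXiv:2509.08483, 2025.

\bibitem{games} M. Rosca, Y. Wu, B. Dherin, and D. G. T. Barrett. Discretization drift in two-player games. In \emph{ICML}, 2021.

\bibitem{dherin} B. Dherin. Implicit biases in multitask and continual learning from a backward error analysis perspective. arXiv:2311.00235, 2023.

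\bibitem{sweeney} J. Sweeney. The geometry of sequential learning: Lie-bracket prediction of transfer order. arXiv:2606.24993, 2026.

\bibitem{kwapong} E. K. A. Kwapong. Does learning order explain forgetting? The Lie bracket as an early-warning signal for catastrophic forgetting without old data. arXiv:2611.20087, 2026.

\bibitem{shaw} L. Shaw and P. A. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274, 2025.

\bibitem{cohen} J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee. Understanding optimization in deep learning with central flows. In \emph{ICLR}, 2025.

\bibitem{regis} E. Regis and S. Chewi. Rod flow: a continuous-time model for gradient descent at the edge of stability. arXiv:2602.01480, 2026.

\bibitem{gelfreich} V. Gelfreich and A. Vieiro. On exponentially accurate approximation of a near the identity map by an autonomous flow. arXiv:2411.03188, 2024.

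\end{thebibliography}

\end{document}
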